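# ONE-SIDED ARGUMENTS IN DECISION GEOMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dawid and Lauritzen showed that every decision problem yields an unbiased estimating equation. We obtain their theorem by passing to the limit in an inequality. Fatou's lemma replaces both differentiation under the integral sign and the first-order condition at a minimum, and only an upper bound on the difference quotients is required. This is a modest simplification of an already very short proof.

For a finite outcome space we also derive the dually flat structure and the Pythagorean inequality directly, without minimax theory. Neither derivation needs the convexity lemma of the original paper, which is false as stated.

## 1. Introduction

Let $L(x,a)$ be the real-valued loss from act $a\in\mathcal A$ when the outcome is $x\in\mathcal X$. Let $\mathcal P$ be a class of distributions on $\mathcal X$, each of which gives every act a finite expected loss and has a Bayes act $a_P$. We use the notation of [3]:

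**Scoring rule:** $S(x,Q):=L(x,a_Q)$

**Expected score:** $S(P,Q):=\mathrm E_P\,S(X,Q)$

**Entropy:** $H(P):=S(P,P)$

**Divergence:** $d(P,Q):=S(P,Q)-H(P)$

By the definition of a Bayes act, $S$ is *proper*:
$$d(P,Q)\ge 0. \tag{1}$$

We take the main theorem of Dawid and Lauritzen to be the unbiasedness of the minimum score estimating equation [3, Theorem 2.1]. It is the only result they state as a theorem, and it is quoted as theirs in [4, 5]. The simplest proof known to us is their own. It reappears in [5, Theorem 3.1], extended to misspecified models, with the tacit interchange of derivative and expectation made into a hypothesis.

In § 2 we prove this extended form, and show that the expected score need not be differentiated at all. The gain is limited. Our argument is simpler as a complete proof from a checkable hypothesis, but it rests on the same minimum property, and a reader who takes the interchange for granted will find it no shorter. We have not found a simpler proof based on a different idea.

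In § 3 we treat the geometric results for which [3] appeals to the general theories of [7, 8].

## 2. Minimum divergence estimation

Let $\{Q_\theta\}\subseteq\mathcal P$ be indexed by an open interval, and put $s(x,\theta):=(\partial/\partial\theta)S(x,Q_\theta)$. The estimating equation for a sample $X_1,\dots,X_n$ from $P$ is
$$\sum_{i=1}^n s(X_i,\theta)=0. \tag{2}$$

Fix $P\in\mathcal P$, write $\mathrm E$ for $\mathrm E_P$, and let $\theta_0$ minimise $S(P,Q_\theta)$. By (1), this includes the case $P=Q_{\theta_0}$ of [3]. Suppose that $s:=s(X,\theta_0)$ exists almost surely. This means that the quotients
$$D_h:=\frac{S(X,Q_{\theta_0+h})-S(X,Q_{\theta_0})}{|h|}$$
tend to $\pm s$ as $h\to0\pm$. We assume *either one* of the following conditions.

**(A)** There is an integrable $G$ with $D_h\le G$ for all small $h\neq0$.

**(B)** Derivative and expectation commute at $\theta_0$: that is, $\mathrm Es$ exists and $\mathrm ED_h\to\pm\mathrm Es$ as $h\to0\pm$.

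Condition (B) is the one used in [3, 5]. Under (A), letting $h\to0\pm$ gives $|s|\le G$, so again $\mathrm Es$ exists.

**Theorem 2.1.** *Equation* (2) *is unbiased:* $\mathrm E\,s(X,\theta_0)=0$.

*Proof.* The choice of $\theta_0$ gives $\mathrm ED_h\ge0$. Hence, for both signs,
$$\pm\mathrm Es\;\ge\;\limsup_{m\to\infty}\mathrm ED_{\pm1/m}\;\ge\;0 .$$
Under (A), the first inequality is Fatou's lemma for the non-negative variables $G-D_{\pm1/m}$. Under (B), it is an equality. □

For a vector parameter, apply the theorem to each coordinate in turn.

The usual rigorous proof starts from the two-sided bound $|D_h|\le G$. It deduces (B) by dominated convergence, and then uses the vanishing of a derivative at a minimum. Dominated convergence consists of two applications of Fatou's lemma, one for each side of the bound. The proof above dispenses with the lower bound and the corresponding application. The remaining application gives the conclusion at once.

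**2.1. The need for a regularity condition.** Smoothness alone does not give the theorem, even for the logarithmic score. Take $\mathcal X=(0,1)$, and let $\mathcal A=\mathcal P$ consist of the continuous densities $f$ bounded away from $0$ and $\infty$, with $L(x,f)=-\log f(x)$. For $|\theta|<\frac14$, put
$$F_\theta(x):=x+\frac{\theta x^2(1-x)}{x^2+\theta^2}.$$
Then $F_\theta(0+)=0$, $F_\theta(1-)=1$, and the derivative in $x$ is
$$f_\theta(x)=1-\frac{\theta x^2}{x^2+\theta^2}+\frac{2\theta^3x(1-x)}{(x^2+\theta^2)^2}.$$
For $\theta\ne0$ and $u=x/|\theta|$, the last term has modulus at most $2u/(1+u^2)^2\le3\sqrt3/8<\frac23$. So $f_\theta$ is a density with $\frac1{12}<f_\theta<2$, and it is jointly analytic in $(x,\theta)$.

However, $f_\theta(x)=1-\theta+O(\theta^3)$ for each fixed $x$. Thus $s(x,0)\equiv1$, and (2) is biased at $\theta=0$.

## 3. Decision geometry

From now on $\mathcal X$ is finite, $\mathcal P$ is the whole simplex, and $\mathcal P^\circ$ is its relative interior. Write $V=\mathbb R^{\mathcal X}$ and $\langle m,v\rangle=\sum_x m(x)v(x)$. The quotient $V^+$ of $V$ by the constants is dual to the space of signed measures of total mass zero.

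As in [3, § 4], acts are represented by their loss vectors. These form a closed convex set $\mathcal L\subseteq V$, bounded below, which contains every vector lying above one of its members. Its minimal elements, the admissible acts, form the set $\mathcal L^*$. The Basic Assumptions of [3] are:

(i) Each $P\in\mathcal P$ has a unique admissible Bayes act, denoted by the corresponding lower case letter $p$.

(ii) The map $P\mapsto p$ is injective.

(iii) Its image is all of $\mathcal L^*$.

Thus $d(P,Q)=\langle P,q-p\rangle$. Let $\lambda^+(P)=p^+$ be the class of $p$ in $V^+$, and let $\mathcal L^+:=\lambda^+(\mathcal P)$.

**Lemma 3.1.** *If $v\in\mathcal L$ and $\langle R,v\rangle\le H(R)$, then $v\ge r$.*

*Proof.* Minimise $\sum_x w(x)$ over the compact set $\{w\in\mathcal L:w\le v\}$. A minimiser is admissible and Bayes for $R$, so it equals $r$ by (i). □

One cannot conclude that $v=r$ when $R$ lies on the boundary of $\mathcal P$. That step occurs in the proof of [3, Lemma 4.1], which asserts that $\mathcal L^+$ is convex.

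To construct a counterexample, note that any continuous, real-valued, strictly proper scoring rule on $\mathcal P$ satisfies (i)–(iii). Indeed, the convex hull $K$ of its score vectors is compact, $\mathcal L=K+[0,\infty)^{\mathcal X}$, and $\mathcal L^*\subseteq K$. Strict propriety makes the score vectors distinct. It also makes $S(\cdot,P)$ the only minimiser of $\langle P,\cdot\rangle$ on $K$, and hence admissible. This gives (i) and (ii). At any admissible act, $\mathcal L$ has a supporting hyperplane with non-negative normal, which gives (iii).

**Example 3.2.** On three outcomes take the Tsallis score
$$S(x,Q)=2\sum_yQ(y)^3-3Q(x)^2.$$
It is strictly proper, because $d(P,Q)=\sum_x\{P(x)-Q(x)\}^2\{P(x)+2Q(x)\}$. The first two point masses have Bayes acts $(-1,2,2)$ and $(2,-1,2)$, with midpoint $(\frac12,\frac12,2)$. If this differed by a constant from the Bayes act of some $R$, then
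$$R(1)^2-R(3)^2=R(2)^2-R(3)^2=\tfrac12,$$
forcing $R(1)+R(2)\ge\sqrt2$. So $\mathcal L^+$ is not convex.

Convexity of $\mathcal L^+$ is the *convex exposure* property of Neyman and Roughgarden; see [9, Appendix B.3]. We recall its failure for Tsallis scores of exponent above 2 from their work, and claim no novelty for the example.

**Differential geometry.** Differentiability of $\lambda^+$ must also be assumed, although [3] presents it as a consequence of (i)–(iii). For example, on two outcomes put $u=P(1)$, and take as acts the tangent lines to $H(u)=-|u-\frac12|^{3/2}$. The resulting rule is continuous and strictly proper, but $\lambda^+=H'$ is not differentiable at $\frac12$.

**Proposition 3.3.** *The map $\lambda^+$ is injective. Suppose it is smooth on $\mathcal P^\circ$, with invertible derivative. Let $\nabla$ and $\nabla^*$ be the flat, torsion-free connexions with affine charts $P$ and $p^+$ respectively, and for vector fields $Y,Z$ put*
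$$g(Y,Z):=-\langle YP,\,Zp^+\rangle .$$
*Then $(\mathcal P^\circ,g,\nabla,\nabla^*)$ is dually flat.*

*Proof.* By (1),
$$0\le d(P,Q)\le d(P,Q)+d(Q,P)=\langle P-Q,\,q^+-p^+\rangle. \tag{3}$$
If $p^+=q^+$, then $q$ is Bayes for $P$, so $P=Q$ by (i) and (ii).

For $Q\in\mathcal P^\circ$, (3) gives $d(P,Q)=O(\|P-Q\|^2)$ as $P\to Q$. Since $H(P)=H(Q)+\langle P-Q,q^+\rangle-d(P,Q)$, the derivative of $H$ is $\lambda^+$. Hence $g$ is the Hessian of $-H$. As an infimum of linear functions, $H$ is concave, so $g$ is symmetric and positive semi-definite. It is non-degenerate by hypothesis.

Finally, $(\nabla_UY)P=U(YP)$ and $(\nabla^*_UZ)p^+=U(Zp^+)$. The product rule therefore gives the duality relation
$$U\,g(Y,Z)=g(\nabla_UY,Z)+g(Y,\nabla^*_UZ).\qquad\square$$

This is the standard Hessian construction [1], combined with the classical description of a proper score as the gradient of its entropy [10].

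**3.1. Generalised exponential family.** Fix $Q\in\mathcal P$ and a non-empty closed convex set $\Gamma\subseteq\mathcal P$. The function $d(\cdot,Q)$ is a supremum of linear functions, hence lower semicontinuous, so it attains its minimum over $\Gamma$ at some $R$. When $\Gamma=\{P:\mathrm E_P\,t(X)=\tau\}$ and $\tau$ varies, these minimisers form the full generalised exponential family of [3, § 4.1].

The Pythagorean inequality is obtained in [3] from minimax theory, under conditions left unspecified. The following version uses only (i) among the Basic Assumptions.

**Proposition 3.4.** *If $\mathcal L^*$ is bounded, or if $\Gamma$ meets $\mathcal P^\circ$, then*
$$d(P,R)+d(R,Q)\le d(P,Q)\qquad(P\in\Gamma). \tag{4}$$

*Proof.* The claim is that $\langle P,q-r\rangle\ge d(R,Q)$. The left side is continuous in $P$. In the second case $\Gamma\cap\mathcal P^\circ$ is dense in $\Gamma$, so there we may assume $P\in\mathcal P^\circ$.

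For $0<\varepsilon<1$, let $R_\varepsilon:=(1-\varepsilon)R+\varepsilon P\in\Gamma$, with Bayes act $r_\varepsilon$. Then
$$d(R,Q)\le d(R_\varepsilon,Q)=(1-\varepsilon)\langle R,q-r_\varepsilon\rangle+\varepsilon\langle P,q-r_\varepsilon\rangle.$$
Since $\langle R,q-r_\varepsilon\rangle\le d(R,Q)$ by (1), it follows that
$$\langle P,q-r_\varepsilon\rangle\ge d(R,Q). \tag{5}$$

The vectors $r_\varepsilon$ are bounded. In the first case this is assumed. In the second it follows from (5), because $P$ has full support and $\mathcal L$ is bounded below.

Let $v\in\mathcal L$ be a limit point of $r_\varepsilon$ as $\varepsilon\downarrow0$. From $\langle R_\varepsilon,r_\varepsilon\rangle\le\langle R_\varepsilon,r\rangle$ we get $\langle R,v\rangle\le H(R)$, so $v\ge r$ by Lemma 3.1. Now (5) gives
$$\langle P,q-r\rangle\ge\langle P,q-v\rangle\ge d(R,Q).\qquad\square$$

If $\Gamma$ is defined by $\mathrm E_P\,t(X)=\tau$ and $q-r$ is an affine function of $t$, then $\langle P,q-r\rangle$ is constant on $\Gamma$, and (4) is an equality. This is the case of a linear family, treated in the same way in [3].

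The mixing argument goes back to Csiszár [2] and Topsøe [11] for the logarithmic score. Farnia and Tse [6] use it for general losses, assuming continuity of the Bayes acts; see also [7, § 6]. Here Lemma 3.1 takes the place of that assumption. Proposition 3.4 does not cover the infinite outcome spaces or non-unique Bayes acts allowed in [7].
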